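# Rate-Optimal Edge Screening for the Mutually-Exciting Multivariate Hawkes Process

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how weak the edges of a high-dimensional mutually-exciting Hawkes process can be before sure screening becomes impossible. Suppose that $p$ nodes are observed for time $T$ and that the transfer functions are Lipschitz. We show that the critical $\ell_2$-norm of a transfer function is of order $(\log p/T)^{1/2}+(\log p)^{1/4}T^{-5/12}$. A pairwise procedure attains this order without a bound on the in-degree, and allows $\log p$ to be proportional to $T$. Below this order, every sure screening procedure must retain $p^{2-o(1)}$ pairs. Under a summability condition, a corrected procedure recovers the edge set exactly at the same order, provided that $T$ is at most polynomial in $p$. The results extend to all Hölder classes, and the procedures adapt to the smoothness.

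**MSC 2010 subject classifications:** Primary 60G55; secondary 62M10, 62G10, 62C20.
**Keywords and phrases:** Hawkes process, screening, high-dimensionality, minimax rate.

## 1. Introduction

### 1.1. Overview of the Model

The multivariate Hawkes process (Hawkes, 1971) describes streams of events that trigger one another, such as the spikes of a population of neurons. We observe a stationary process $(N_1,\dots,N_p)$ on $(0,T]$, with intensities

$$\lambda_j(t)=\mu_j+\sum_{k=1}^p\int_{-\infty}^{t-}\omega_{j,k}(t-t')\,\mathrm dN_k(t'),\qquad \mu_j\ge 0. \tag{1}$$

The *transfer functions* $\omega_{j,k}$ determine the directed edge set $\mathcal E\equiv\{(j,k):\omega_{j,k}\neq0\}$. We write $s$ for its largest in-degree, and $\beta_{\min}\equiv\min_{(j,k)\in\mathcal E}\|\omega_{j,k}\|_2$. Both may depend on $p$ and $T$. The following condition ensures that a stationary version exists.

**Assumption 1** *The matrix $\boldsymbol\Omega$ with entries $\Omega_{j,k}=\|\omega_{j,k}\|_1$ has spectral norm at most $\gamma$, for a constant $\gamma\in(0,1)$.*

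Let $\Lambda_j$ be the mean intensity of $N_j$. The *cross-covariance* $V_{j,k}$ is defined, for $t\ne t'$, by

$$\mathbb E[\mathrm dN_j(t)\,\mathrm dN_k(t')]=\{\Lambda_j\Lambda_k+V_{j,k}(t-t')\}\,\mathrm dt\,\mathrm dt'.$$

### 1.2. Screening and Graph Recovery for the Hawkes Process

Chen, Witten and Shojaie (2017), henceforth CWS, screen edges by thresholding the $\ell_2$-norm of a kernel estimate of $V_{j,k}$. For non-negative Lipschitz transfer functions, their Theorem 1 gives a superset of $\mathcal E$ of size $\mathcal O(\mathrm{card}(\mathcal E)s^{-1}T^{1/3})$. Their argument requires $\beta_{\min}\gtrsim s^{1/2}T^{-1/6}$ and $\log p\lesssim T^{1/6}$.

Later work has broadened the model. Chen et al. (2017) allow inhibition, and estimate cross-covariances at rates between $T^{-1/5}$ and $T^{-1/4}$. Cai, Zhang and Guan (2024) prove selection consistency of a group lasso for non-stationary processes. The concentration bounds of both papers require $\log p\lesssim T^{1/5}$. Mossel and Sridhar (2026) recover the undirected graph of a non-stationary process in time polylogarithmic in $p$. Linkerhägner et al. (2026) show that $T\asymp\log p$ is necessary and sufficient for exact recovery when the transfer functions are exponential with known decay, the in-degree is fixed, and the interactions are fixed and weak. They leave the optimal dependence on the interaction strength open.

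For a single pair, screening is a nonparametric testing problem; see Sansonnet and Tuleau-Malot (2015) for a two-process Poisson model. The classical $\ell_2$ separation rate for a Lipschitz signal of arbitrary sign is $T^{-2/5}$ (Ingster, 1993).

In this paper, we determine the optimal order of $\beta_{\min}$ in the model of CWS. Mutual excitation turns out to yield the faster rate $T^{-5/12}$, which we have not found in earlier work. We also identify the optimal dependence on $p$, and sharpen the bound on the size of the screened set.

### 1.3. Organization of Paper

Section 2 describes the procedure and states the results. Section 3 proves them from six lemmas, whose proofs are in the Appendix. Section 4 discusses limitations.

## 2. An Edge Screening Procedure

### 2.1. Approach

We choose the unit of time so that the transfer functions are supported in $(0,1]$. The procedure has two tuning parameters, an integer $n\ge8$ and a threshold $\zeta>0$. Let $\ell\equiv\lfloor T/(6n)\rfloor$. For $i=1,\dots,n$, define the *pilot block* $I_i'\equiv(2(i-1)\ell,(2i-1)\ell]$ and the *voting block* $I_i\equiv I_i'+2T/3$.

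For a pair $(j,k)$ and a function $g$ that vanishes outside $(0,2]$, let

$$C_i[g]\equiv\frac1\ell\int_{I_i}\int_{\mathbb R} g(t-t')\,\mathrm dN_j(t)\,\mathrm dN_k(t'),\qquad\text{so that}\qquad \mathbb EC_i[g]=\int g\,(\Lambda_j\Lambda_k+V_{j,k}).$$

Define $C_i'[g]$ in the same way from $I_i'$. Let $\widehat\Lambda_j$ be the median of $N_j(I_1')/\ell,\dots,N_j(I_n')/\ell$.

Divide $(0,1]$ into $D$ equal bins. Let $\mathcal S_D\subset L^2(0,1]$ be the space of functions that are constant on each bin. The operator $P_D$ restricts a function to $(0,1]$ and projects it onto $\mathcal S_D$. The correlogram $C_{i,D}\in\mathcal S_D$ is defined by $\langle g,C_{i,D}\rangle=C_i[g]$ for all $g\in\mathcal S_D$.

Given a *baseline* function $b_{j,k}$, the test at resolution $D$ is as follows. Set $Y_i\equiv C_{i,D}-P_Db_{j,k}$ and $u_0\equiv0$. For $i=1,\dots,n$:

- If $\langle u_{i-1},Y_i\rangle>\zeta\|u_{i-1}\|_2$, record a *vote* and set $u_i=u_{i-1}$.
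- Otherwise, make the *update* $u_i=u_{i-1}+w_iY_i$, where $w_i\equiv\min\{1,\zeta\sqrt D/\|Y_i\|_2\}$.

The pair *passes* if it receives more than $n/2$ votes. The screened edge set $\widehat{\mathcal E}$ consists of the pairs that pass for at least one $D\in\{1,2,4,\dots\}\cap[1,T]$, with the constant baseline $b_{j,k}=\widehat\Lambda_j\widehat\Lambda_k$. If $u_i$ is stored as a constant plus a sparse vector, the expected cost is $\mathcal O(Tp^2\log T)$.

The update is a clipped perceptron step, and our analysis adapts the mistake bound of Novikoff (1962). Learned test directions are also used by Gerber, Han and Polyanskiy (2023) and Shekhar and Ramdas (2024). Medians over blocks go back to Nemirovsky and Yudin (1983).

To remove indirect associations as well, we use a corrected baseline. It requires the bounds $V_{\max}$ and $\kappa$ of Assumptions 2 and 4 below. Let $q\equiv\lceil T\rceil^4$. Let $\mathcal G$ consist of the functions $\mathbb 1_J(t)\cos(ft)$ and $\mathbb 1_J(t)\sin(ft)$, where $J\subset(0,2]$ is an interval with endpoints in $q^{-1}\mathbb Z$ and $f\in q^{-1}\mathbb Z\cap[0,T^3]$. A *grid function* is a function that is constant between consecutive points of $q^{-1}\mathbb Z$. Write $\boldsymbol\Lambda\equiv\mathrm{diag}(\Lambda_j)$ and $\widehat{\boldsymbol\Lambda}\equiv\mathrm{diag}(\widehat\Lambda_j)$, and let $*$ denote matrix convolution.

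1. For each $(j,k)$, choose a grid function $\widetilde V_{j,k}:(0,2]\to[0,V_{\max}]$ that minimizes
$$\max_{g\in\mathcal G}\Big|\operatorname{median}_iC_i'[g]-\int g\,(\widehat\Lambda_j\widehat\Lambda_k+\widetilde V_{j,k})\Big|.$$
Set $\widetilde V_{j,k}(-t)\equiv\widetilde V_{k,j}(t)$.
2. For each $j$, choose grid functions $\widetilde\omega_{j,1},\dots,\widetilde\omega_{j,p}$ on $(0,1]$, subject to $\sum_l\|\widetilde\omega_{j,l}\|_2\le\kappa$, that minimize
$$\max_k\max_{g\in\mathcal G}\Big|\int g\,\big(\widetilde{\boldsymbol V}-\widetilde{\boldsymbol\omega}\widehat{\boldsymbol\Lambda}-\widetilde{\boldsymbol\omega}*\widetilde{\boldsymbol V}\big)_{j,k}\Big|.$$

Both steps are convex programs of polynomial size; we take the minimizers of least norm. Step 2 is modeled on the Dantzig-type estimator of Han, Lu and Liu (2015) for vector autoregressions. We write $\widehat{\mathcal E}^{\,*}$ for the screened set obtained with the baseline $b_{j,k}=\widehat\Lambda_j\widehat\Lambda_k+(\widetilde{\boldsymbol\omega}*\widetilde{\boldsymbol V})_{j,k}$.

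### 2.2. Theoretical Results

The constants in our assumptions do not depend on $p$ or $T$.

**Assumption 2** *For all $j$ and $k$, $0<\Lambda_{\min}\le\Lambda_j\le\Lambda_{\max}$ and $\|V_{j,k}\|_\infty\le V_{\max}$.*

For $\alpha,\theta>0$, let $\mathcal H(\alpha,\theta)$ be the class of functions $f$ on $(0,1]$ such that $|f^{(m)}(x)-f^{(m)}(y)|\le\theta|x-y|^{\alpha-m}$, where $m=\lceil\alpha\rceil-1$.

**Assumption 3** *For all $j$ and $k$:*

*(a) $\omega_{j,k}$ is non-negative and vanishes outside $(0,1]$;*

*(b) $\omega_{j,k}\in\mathcal H(\alpha,\theta)$.*

After rescaling time, the hypotheses of CWS imply Assumptions 1–3 with $\alpha=1$. Define

$$r(n)\equiv(n/T)^{1/2}+n^{1/4}\,T^{-(4\alpha+1)/(8\alpha+4)}. \tag{2}$$

**Theorem 1** *Suppose that Assumptions 1–3 hold. There are constants $c_1,c_2\geq 1$, depending only on $(\gamma,\Lambda_{\min},\Lambda_{\max},V_{\max})$, and $c_3$, depending also on $(\alpha,\theta)$, with the following property. Let $8\le n\le T/c_2$ and $\zeta=a\sqrt{n/T}$, where $a\ge c_1$. Then, with probability at least $1-6p^2\log_2(2T)e^{-n/32}$:*

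*(a) $\widehat{\mathcal E}$ contains every edge with $\|\omega_{j,k}\|_2\ge c_3a\,r(n)$. In particular, $\mathcal E\subset\widehat{\mathcal E}$ if $\beta_{\min}\ge c_3a\,r(n)$.*

*(b) Every $(j,k)\in\widehat{\mathcal E}$ has $\|V_{j,k}\|_{2,(0,1]}>\zeta/2$, and for every node $j$,*

$$\mathrm{card}\{k:(j,k)\in\widehat{\mathcal E}\}\le\frac{4\Lambda_{\max}^2}{(1-\gamma)^4\zeta^2}\sum_{k=1}^p\|\omega_{j,k}\|_2^2 .$$

Lemma 1 below bounds the last sum by $M\equiv V_{\max}/\Lambda_{\min}$. Hence $\mathrm{card}(\widehat{\mathcal E})=\mathcal O(\zeta^{-2}\min\{p,\mathrm{card}(\mathcal E)\})$. For $\alpha=1$ and constant $a$, three choices of $n$ show how Theorem 1 strengthens the theorem of CWS.

- Taking $n\asymp sT^{2/3}$ gives their signal requirement and their order of size. The exponential factor in the failure probability improves from $\exp(-cT^{1/6})$ to $\exp(-csT^{2/3})$.
- If $\beta_{\min}$ is a constant, we can take $n$ to be a small multiple of $T$. The size is then $\mathcal O(\mathrm{card}(\mathcal E))$, and $\log p$ may be proportional to $T$.
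- Taking $n=\lceil100\log(p\log T)\rceil$ gives sure screening for $\beta_{\min}\gtrsim (n/T)^{1/2}+n^{1/4}T^{-5/12}$.

False positives can be eliminated under one further condition.

**Assumption 4** *For a constant $\kappa$, $\max_j\sum_k\|\omega_{j,k}\|_2\le\kappa$ and $\max_k\sum_j\|\omega_{j,k}\|_2\le\kappa$.*

This holds whenever the in-degrees and out-degrees are bounded. It also follows from the hypotheses of CWS, in which $\beta_{\min}$ is bounded below by a constant. Indeed, Lemma 1 gives $\Omega_{j,k}\ge\beta_{\min}^2/M$ on every edge, so Assumption 1 bounds all degrees by $M^2/\beta_{\min}^4$.

**Theorem 2** *Suppose that Assumptions 1–4 hold. Let $n$ and $\zeta$ be as in Theorem 1, with constants that may now depend on $\kappa$. Then, for a constant $c_4$, with probability at least $1-c_4p^2T^{15}e^{-n/32}$,*

$$\{(j,k):\|\omega_{j,k}\|_2\ge c_3a\,r(n)\}\subset\widehat{\mathcal E}^{\,*}\subset\mathcal E.$$

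*In particular, $\widehat{\mathcal E}^{\,*}=\mathcal E$ if $\beta_{\min}\ge c_3a\,r(n)$.*

Here we may take $n=\lceil500\log(pT)\rceil$.

We next show that (2) cannot be improved. For $\tau\in(0,1)$, let $\mathcal N(\beta,\tau)$ be the set of processes with $\mu_1=\dots=\mu_p=1$ and a single edge $(j,k)$, $j\ne k$, whose transfer function satisfies Assumption 3, is bounded by $\tau$, and has $\ell_2$-norm at least $\beta$. These processes satisfy Assumptions 1–4 with $\gamma=V_{\max}=\kappa=\tau$, $\Lambda_{\min}=1$ and $\Lambda_{\max}=1+\tau$.

**Theorem 3** *There is a constant $c_5=c_5(\alpha,\theta,\tau)>0$ with the following property. If $p\ge3$, $T\ge\log p$ and $\beta\le c_5\,r(\log p)$, then every estimator $\check{\mathcal E}$ and every $K>0$ satisfy*

$$\inf_{\mathcal N(\beta,\tau)}\mathbb P\big(\mathcal E\subset\check{\mathcal E},\ \mathrm{card}(\check{\mathcal E})\le K\big)\le\tau+(2Kp^{\tau-2})^{1/2}.$$

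Thus, for small $\tau$ and large $p$, even a list of $p^{2-2\tau}$ pairs is likely to miss the single edge. When $\beta$ is a large multiple of $r(n)$, the set $\widehat{\mathcal E}$ contains that edge and at most one other pair, with high probability. It follows that $r(\log p)$ is the optimal order of $\beta_{\min}$ for screening when $\log\log T=\mathcal O(\log p)$, and for exact recovery under Assumption 4 when $\log T=\mathcal O(\log p)$. In these regimes, for Lipschitz transfer functions and small $\beta_{\min}$, the necessary and sufficient observation time is

$$T\asymp\beta_{\min}^{-2}\log p+\beta_{\min}^{-12/5}(\log p)^{3/5}.$$

**Remark 1** *The set $\widehat{\mathcal E}$ does not use $s$, $\alpha$ or $\theta$. With $n=\lceil100\log(p\log T)\rceil$ and $a\to\infty$ arbitrarily slowly, it uses no unknown constant other than the support bound, at the price of the factor $a$ in the signal strength. If $\alpha$ is known, the proof needs only two resolutions. The factor $\log_2(2T)$ can then be replaced by $2$, which removes the restriction $\log\log T=\mathcal O(\log p)$.*

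## 3. Proofs of Theoretical Results

Section 3.1 recalls the structure of the process, and Section 3.2 states the lemmas. The theorems are proved in Sections 3.3–3.5. The letter $c$ denotes a positive constant that depends only on the constants in the assumptions in force, and that may change between occurrences. We write $\epsilon\equiv\sqrt{n/T}$ and $D_0\equiv T^{1/(2\alpha+1)}$. Then $D_0^{-2\alpha}=D_0/T$, and

$$(n+\sqrt{nD_0})/T\le r(n)^2\le2(n+\sqrt{nD_0})/T. \tag{3}$$

### 3.1. The Wiener-Hopf Equation and the Cluster Representation

Let $\boldsymbol\psi\equiv\sum_{m\ge1}\boldsymbol\omega^{*m}$ and $\boldsymbol\Psi\equiv\delta\boldsymbol I+\boldsymbol\psi$, where $\delta$ is the Dirac mass. Then $\boldsymbol\Psi$ is the convolution inverse of $\delta\boldsymbol I-\boldsymbol\omega$. Write $\boldsymbol F^\star(t)\equiv\boldsymbol F(-t)^{\mathrm T}$. The covariance formula of Hawkes (1971) (see also Bacry and Muzy, 2016) is

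$$\delta\boldsymbol\Lambda+\boldsymbol V=\boldsymbol\Psi\boldsymbol\Lambda*\boldsymbol\Psi^\star,\qquad\text{that is,}\qquad \boldsymbol V=\boldsymbol\psi\boldsymbol\Lambda+\boldsymbol\Lambda\boldsymbol\psi^\star+\boldsymbol\psi\boldsymbol\Lambda*\boldsymbol\psi^\star. \tag{4}$$

Convolving on the left with $\delta\boldsymbol I-\boldsymbol\omega$ gives the Wiener-Hopf equation

$$\boldsymbol V=\boldsymbol\omega\boldsymbol\Lambda+\boldsymbol\omega*\boldsymbol V\quad\text{on }(0,\infty). \tag{5}$$

By Hawkes and Oakes (1974), the process can be built as follows. Ancestors of type $j$ arrive as a Poisson process of rate $\mu_j$. Each event of type $k$ at time $t$ independently has children of type $j$, according to a Poisson process of intensity $\omega_{j,k}(\cdot-t)$. An ancestor and its descendants form a *cluster*. The clusters form a Poisson process $\eta$, whose intensity measure we call $\nu$. Moreover, $\Lambda_j=\sum_{m\ge0}(\boldsymbol\Omega^m\boldsymbol\mu)_j$, and $V_{j,k}(t-t')$ is the intensity of pairs of distinct events $(j,t)$, $(k,t')$ that belong to the same cluster.

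### 3.2. Technical Lemmas

Lemmas 1–4 and 6 assume Assumptions 1, 2 and 3(a), and that $c_2$, and hence $\ell$, is large enough. The inequality $V_{j,k}\ge\Lambda_k\omega_{j,k}$ in the first lemma is due to CWS, as is the idea of counting screened pairs through a sum of squares.

**Lemma 1** *For all $j$ and $k$:*

*(a) $V_{j,k}\ge\Lambda_k\omega_{j,k}\geq 0$, $\ \omega_{j,k}\le\psi_{j,k}\le M$ almost everywhere, and $\sum_l\|\psi_{j,l}\|_2^2\le M$;*

*(b) $\int_{|t|\ge x}V_{j,k}(t)\,\mathrm dt\le c\gamma^x$ for $x\ge0$;*

*(c) $\sum_l\|V_{j,l}\|_{2,(0,\infty)}^2\le\Lambda_{\max}^2(1-\gamma)^{-4}\sum_l\|\omega_{j,l}\|_2^2$.*

Let $\mathcal A$ be a set of types, and let $W,W'$ be disjoint intervals at distance $x$. Counting pairs of events within a cluster and applying part (b), we obtain

$$\nu\{\text{clusters with events of types in }\mathcal A\text{ in both }W\text{ and }W'\}\le c\,\mathrm{card}(\mathcal A)^2\,|W|\,\gamma^x. \tag{6}$$

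The second lemma gives a dimension-free variance bound and a sub-Gaussian lower tail. By stationarity, Lemmas 2 and 3 also apply to the pilot blocks.

**Lemma 2** *There is $\sigma\in(0,c\epsilon]$ such that $\mathrm{Var}(N_j(I_i)/\ell)\le\sigma^2$ and $\mathrm{Var}(C_i[g])\le\sigma^2\|g\|_2^2$ for all pairs $(j,k)$ and all $g\in L^2(0,2]$. If $g\ge0$, then for all $\lambda\ge0$,*

$$\mathbb E\exp\{-\lambda(C_i[g]-\mathbb EC_i[g])\}\le\exp(\lambda^2\sigma^2\|g\|_2^2/2).$$

The third lemma decouples the blocks. Fix $(j,k)$. Let $W_i$ be the block $I_i$ extended by two time units to the right, and let $X_i$ be the set of events of types $j$ and $k$ in $W_i$.

**Lemma 3** *There are independent random elements $\eta_0,\dots,\eta_n$, configurations $X_i^\circ\subset X_i$, and a random set $Z\subset\{1,\dots,n\}$ such that:*

*(a) $X_i$ is a function of $(\eta_0,\eta_i)$, $X_i^\circ$ is a function of $\eta_i$, and $X_i^\circ=X_i$ for $i\notin Z$;*

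*(b) $\mathbb P(\mathrm{card}(Z)>n/16)\le e^{-n/32}$, and $\mathbb E\phi(X_i^\circ)\le2\,\mathbb E\phi(X_i)$ for every $\phi\ge0$;*

*(c) if the variables $\phi_i(X_i)$ have a common mean and variances at most $y^2$, then their median is within $32y$ of that mean with probability at least $1-2e^{-n/32}$.*

The fourth lemma describes the test at a single resolution.

**Lemma 4** *Fix $(j,k)$, $D$, a non-random baseline $b_{j,k}$, and a non-random $v\in\mathcal S_D$ with $v\ge0$. Suppose that $\zeta\ge96\sigma$ and*

$$\|P_D(\Lambda_j\Lambda_k+V_{j,k}-b_{j,k})-v\|_2\le\zeta/32. \tag{7}$$

*Then, with probability at least $1-3e^{-n/32}$, the pair fails if $\|v\|_2\le\zeta/2$, and passes if $\|v\|_2^2\ge3600\,\zeta^2(1+\sqrt{D/n})$.*

The fifth lemma explains the gain over the classical testing rate. For a non-negative function, the energy missed by a histogram is controlled by the integral, which can be tested at the parametric rate.

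**Lemma 5** *If $f\in\mathcal H(\alpha,\theta)$ and $f\ge0$, then $\|f\|_2^2\le c\,(\|P_Df\|_2^2+D^{-\alpha}\|P_1f\|_2)$, where $c$ depends only on $(\alpha,\theta)$.*

The last lemma shows that the indirect term in (5) is estimated at the rate $\epsilon$, whatever the resolution.

**Lemma 6** *Suppose also that Assumption 4 holds. With probability at least $1-cp^2T^{15}e^{-n/32}$, we have $\|P_D(\widetilde{\boldsymbol\omega}*\widetilde{\boldsymbol V}-\boldsymbol\omega*\boldsymbol V)_{j,k}\|_2\le c\epsilon$ for all $j$, $k$ and $D\le T$.*

### 3.3. Proof of Theorem 1

**Proof.** The baselines use only the data in $(0,T/3]$, and the correlograms use only the data in $(2T/3,T]$. Consider the clusters that have events in both segments. In the first segment only, replace these clusters by an independent copy of their Poisson process. The two segments become independent and keep their marginal laws. By (6), the data change with probability at most $cp^2T\gamma^{T/3}$, which is at most $p^2e^{-n}$ when $c_2$ is large. At this cost, we may treat the segments as independent.

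By Lemmas 2 and 3(c), with probability at least $1-2pe^{-n/32}$,

$$\max_j|\widehat\Lambda_j-\Lambda_j|\le c\epsilon,\qquad\max_{j,k}|\widehat\Lambda_j\widehat\Lambda_k-\Lambda_j\Lambda_k|\le c\epsilon. \tag{8}$$

Condition on a first segment for which (8) holds. If $c_1$ is large, Lemma 4 applies with $v=P_DV_{j,k}$, which is non-negative by Lemma 1(a). There are $p^2$ pairs and at most $\log_2(2T)$ resolutions. A union bound shows that all conclusions of Lemma 4 hold with the probability stated in the theorem. We work on this event.

We first prove (b). If $(j,k)\in\widehat{\mathcal E}$, then $\|V_{j,k}\|_{2,(0,1]}\ge\|P_DV_{j,k}\|_2>\zeta/2$ for some $D$. The bound on the cardinality follows from Lemma 1(c).

For (a), suppose that $(j,k)\notin\widehat{\mathcal E}$. Since $v\ge\Lambda_{\min}P_D\omega_{j,k}\ge0$, every resolution used satisfies

$$\|P_D\omega_{j,k}\|_2^2\le c\zeta^2(1+\sqrt{D/n})=ca^2(n+\sqrt{nD})/T. \tag{9}$$

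Apply (9) with $D=1$, and with the power of two $D\in(D_0/2,D_0]$. Lemma 5 and (3) give

$$\|\omega_{j,k}\|_2^2\le ca^2\,\frac{n+\sqrt{nD_0}}T+c\sqrt{\frac{D_0}T}\;a\sqrt{\frac nT}\le ca^2r(n)^2 .$$

This proves (a) for any $c_3>\sqrt c$. □

### 3.4. Proof of Theorem 2

**Proof.** The corrected baseline also uses only the first segment, so we may again treat the segments as independent. Take $v=\Lambda_kP_D\omega_{j,k}\ge0$. By (5), the left-hand side of (7) is at most

$$|\Lambda_j\Lambda_k-\widehat\Lambda_j\widehat\Lambda_k|+\|P_D(\boldsymbol\omega*\boldsymbol V-\widetilde{\boldsymbol\omega}*\widetilde{\boldsymbol V})_{j,k}\|_2 .$$

This is at most $c\epsilon$ on the events of (8) and Lemma 6. For large $c_1$, the conclusions of Lemma 4 therefore hold for all pairs and resolutions, with the stated probability. If $(j,k)\notin\mathcal E$, then $v=0$ and the pair fails at every resolution. If an edge fails at every resolution, then (9) holds, and so $\|\omega_{j,k}\|_2<c_3a\,r(n)$ as before. □

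### 3.5. Proof of Theorem 3

**Proof.** We use the second moment method with a random sparse support, as in Baraud (2002). Let $L\equiv\log p$, and let $c_0\le\tau/5$ be a small positive constant. Define integers $n_1,n_2$ and a height $h$ as follows.

- If $L\le D_0$, let $n_1=\lceil\sqrt{D_0L}\rceil$, $n_2=\lceil\sqrt{D_0/L}\rceil$ and $h=c_0D_0^{-\alpha}$.
- If $L>D_0$, let $n_1=n_2=1$ and $h=c_0\sqrt{L/T}$.

Put $D\equiv n_1n_2$. In the first case, $D_0\le D\le4D_0$ and $n_1/n_2\le2L$.

Split $\{1,\dots,D\}$ into $n_1$ groups of size $n_2$. Form a random set $S$ by drawing one index uniformly and independently from each group. Fix a non-zero $C^\infty$ function $\varphi$ with values in $[0,1]$ and compact support in $(0,1)$, and let

$$\omega_S(t)\equiv h\sum_{i\in S}\varphi(Dt-i+1).$$

Then $0\le\omega_S\le\tau$. Since $hD^\alpha\le4^\alpha c_0$, we have $\omega_S\in\mathcal H(\alpha,\theta)$ when $c_0$ is small. In both cases,

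$$\|\omega_S\|_2^2=h^2\|\varphi\|_2^2/n_2\ge c_0^2\|\varphi\|_2^2\max\{L,\sqrt{D_0L}\}/(2T).$$

By (3), the process whose only edge $(j,k)$ has transfer function $\omega_S$ lies in $\mathcal N(\beta,\tau)$ when $c_5$ is small.

Let $\mathbb P_0$ be the law of $p$ independent unit-rate Poisson processes. Under the one-edge model, the joint law of $N_j$ on $(0,T]$ and of the other components on $\mathbb R$ has $\mathbb P_0$-density

$$\mathcal L_S=\exp\Big\{\int_0^T\log(1+U_S)\,\mathrm dN_j-\int_0^TU_S\,\mathrm dt\Big\},\qquad U_S(t)\equiv\int\omega_S(t-t')\,\mathrm dN_k(t').$$

Let $S'$ be an independent copy of $S$. The exponential formula for Poisson processes gives $\mathbb E_0[\mathcal L_S\mathcal L_{S'}\mid N_k]=\exp\int_0^TU_SU_{S'}$.

Consider the ordered pairs of events of $N_k$ in $(-1,T]$ at distance at most one, including the diagonal pairs. Let $Q$ be their number, and let $x_1,\dots,x_Q$ be their differences. Then

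$$\int_0^TU_SU_{S'}\le\sum_{m=1}^Q\Gamma(x_m),\qquad\Gamma(x)\equiv\int\omega_S(t)\omega_{S'}(t+x)\,\mathrm dt .$$

Since $\mathbb E_0Q\le3(T+1)\le6T$, the event $A_k\equiv\{Q\le6T/\tau\}$ has probability at least $1-\tau$. This holds under both laws, because $N_k$ is Poisson under each. Let $\bar{\mathcal L}_{j,k}\equiv\mathbb E_S\mathcal L_S$. Hölder's inequality for the $Q$ factors gives

$$\mathbb E_0[\bar{\mathcal L}_{j,k}^2\mathbb 1_{A_k}]\le\sup_x\mathbb E_{S,S'}\exp\{6T\,\Gamma(x)/\tau\}. \tag{10}$$

If $L>D_0$, then $\Gamma\le h^2$, so (10) is at most $\exp(6c_0^2L/\tau)\le p^\tau$.

If $L\le D_0$, fix $x$ and $S'$, and write $6T\,\Gamma(x)/\tau=\sum_{i\in S}y_i$, where $y_i$ is the contribution of the $i$th bump. Because $Th^2/D\le c_0^2$ and $\|\omega_{S'}\|_1\le n_1h/D$, we have $0\le y_i\le6c_0^2/\tau\le1$ and $\sum_{i=1}^Dy_i\le6c_0^2n_1/\tau$. The groups are independent and $e^y\le1+2y$ on $[0,1]$, so

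$$\mathbb E_S\exp\Big(\sum_{i\in S}y_i\Big)\le\exp\Big(\frac2{n_2}\sum_{i=1}^Dy_i\Big)\le\exp(24c_0^2L/\tau)\le p^\tau .$$

Finally, let $B_{j,k}\equiv\{(j,k)\in\check{\mathcal E},\ \mathrm{card}(\check{\mathcal E})\le K\}$, so that $\sum_{j\ne k}\mathbb P_0(B_{j,k})\le K$. By the Cauchy–Schwarz inequality, the probability in the theorem, averaged over $S$ and $(j,k)$, is at most

$$\tau+\frac1{p(p-1)}\sum_{j\ne k}\mathbb E_0[\bar{\mathcal L}_{j,k}\mathbb 1_{A_k}\mathbb 1_{B_{j,k}}]\le\tau+\Big\{\frac{p^\tau K}{p(p-1)}\Big\}^{1/2}.$$

Since $p(p-1)\ge p^2/2$, the result follows. □

## 4. Discussion

We have identified, up to constants, the weakest edges that can be screened in a mutually-exciting Hawkes process with smooth transfer functions of bounded support. Beyond the cluster representation, non-negativity plays three roles. It makes every edge visible in a cross-covariance, as CWS observed. It gives the correlogram a sub-Gaussian lower tail. It also prevents cancellation within a bin, which produces the exponent in (2).

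Several questions remain. We do not know whether Theorem 2 holds without Assumption 4, and we do not claim that the size bound of Theorem 1(b) is optimal. Inhibition and transfer functions of unbounded support are not covered. The constants are not optimized, the corrected baseline is designed for the proof rather than for speed, and we have not studied the procedures numerically.

## References

Bachmann, S. and Peccati, G. (2016). Concentration bounds for geometric Poisson functionals: logarithmic Sobolev inequalities revisited. *Electron. J. Probab.* **21**.

Bacry, E. and Muzy, J.-F. (2016). First- and second-order statistics characterization of Hawkes processes and non-parametric estimation. *IEEE Trans. Inform. Theory* **62** 2184–2202.

Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. *Bernoulli* **8** 577–606.

Cai, B., Zhang, J. and Guan, Y. (2024). Latent network structure learning from high-dimensional multivariate point processes. *J. Amer. Statist. Assoc.* **119** 95–108.

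Chen, S., Shojaie, A., Shea-Brown, E. and Witten, D. (2017). The multivariate Hawkes process in high dimensions: beyond mutual excitation. *arXiv:1707.04928*.

Chen, S., Witten, D. and Shojaie, A. (2017). Nearly assumptionless screening for the mutually-exciting multivariate Hawkes process. *Electron. J. Stat.* **11** 1207–1234.

Gerber, P. R., Han, Y. and Polyanskiy, Y. (2023). Minimax optimal testing by classification. *arXiv:2306.11085*.

Han, F., Lu, H. and Liu, H. (2015). A direct estimation of high dimensional stationary vector autoregressions. *J. Mach. Learn. Res.* **16** 3115–3150.

Hansen, N. R., Reynaud-Bouret, P. and Rivoirard, V. (2015). Lasso and probabilistic inequalities for multivariate point processes. *Bernoulli* **21** 83–143.

Hawkes, A. G. (1971). Spectra of some self-exciting and mutually exciting point processes. *Biometrika* **58** 83–90.

Hawkes, A. G. and Oakes, D. (1974). A cluster process representation of a self-exciting process. *J. Appl. Probab.* **11** 493–503.

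Ingster, Yu. I. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives, I–III. *Math. Methods Statist.* **2**.

Janson, S. (1990). Poisson approximation for large deviations. *Random Structures Algorithms* **1** 221–229.

Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Leblanc, T. (2025). Exponential tail estimates for multitype Poisson branching processes and application to Hawkes processes. *arXiv:2507.08462*.

Linkerhägner, J., Bortolasi, M., Baldassari, L., de Hoop, M. V. and Dokmanić, I. (2026). On minimal observation time for recovering latent Hawkes networks. *arXiv:2605.08400*.

Mossel, E. and Sridhar, A. (2026). Detecting mutual excitations in non-stationary Hawkes processes. *arXiv:2601.11717*.

Nemirovsky, A. S. and Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

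Novikoff, A. B. J. (1962). On convergence proofs on perceptrons. *Proc. Symposium on the Mathematical Theory of Automata* **12** 615–622.

Sansonnet, L. and Tuleau-Malot, C. (2015). A model of Poissonian interactions and detection of dependence. *Stat. Comput.* **25** 449–470.

Shekhar, S. and Ramdas, A. (2024). Nonparametric two-sample testing by betting. *IEEE Trans. Inform. Theory* **70** 1178–1203.

## Appendix A: Technical Proofs

### A.1. Proof of Lemma 1

**Proof.** (a) All terms in (4) are non-negative, so $V_{\max}\ge V_{j,k}\ge\Lambda_k\psi_{j,k}\ge\Lambda_k\omega_{j,k}$. In particular, $\psi_{j,k}$ is bounded and integrable, and hence square integrable. Equation (4) also gives $\sum_l\Lambda_l\int\psi_{j,l}(x+t)\psi_{j,l}(t)\,\mathrm dt\le V_{\max}$ for almost every $x$. The left-hand side is continuous in $x$, so we may take $x=0$.

(b) By (4), $\boldsymbol V$ is the sum of $\boldsymbol\omega^{*m}\boldsymbol\Lambda*(\boldsymbol\omega^{*m'})^\star$ over $(m,m')\ne(0,0)$. This term is supported in $[-m',m]$, and each of its entries has integral at most $\Lambda_{\max}\gamma^{m+m'}$. Summing over $\max(m,m')\ge x$ gives the claim.

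(c) On $(0,\infty)$, $\boldsymbol V$ coincides with $\boldsymbol\omega*\boldsymbol\Psi\boldsymbol\Lambda*\boldsymbol\Psi^\star$. At every frequency, the Fourier transform of $\boldsymbol\omega$ is dominated entrywise in modulus by $\boldsymbol\Omega$. The transform of $\boldsymbol\Psi$ therefore has spectral norm at most $(1-\gamma)^{-1}$. Apply Plancherel's theorem to the $j$th row. □

### A.2. Proof of Lemma 2

**Proof.** *Step 1: factorial moments.* We use the branching recursion for generating functionals; related exponential moment bounds appear in Hansen, Reynaud-Bouret and Rivoirard (2015) and Leblanc (2025). Regard $N$ as a point process on $\mathbb X\equiv\{1,\dots,p\}\times\mathbb R$, equipped with the product of counting and Lebesgue measure. Define

$$(Af)(k,t)\equiv\sum_j\int\omega_{j,k}(x)f(j,t+x)\,\mathrm dx.$$

Let $f\ge0$ satisfy $\|f\|_1\le1/(8M)$. Let $1+G_m(x)$ be the expectation of $\prod(1+f)$ over the first $m$ generations of a cluster rooted at $x$. Then $G_0=0$, $1+G_{m+1}=(1+f)e^{AG_m}$, and $G_m$ increases with $m$.

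Set $z_m\equiv AG_m$ and $y_m\equiv fe^{z_m}+e^{z_m}-1-z_m$. Then $y_m$ is non-negative and increases with $m$, and $G_{m+1}=y_m+AG_m$. Consequently,

$$G_{m+1}\le\sum_{i\ge0}A^iy_m,\qquad z_{m+1}\le\sum_{i\ge1}A^iy_m.$$

The operator $\sum_{i\ge1}A^i$ has kernel $\boldsymbol\psi$. Lemma 1(a) and Minkowski's integral inequality give $\|z_{m+1}\|_\infty\le M\|y_m\|_1$ and $\|z_{m+1}\|_2^2\le M\|y_m\|_1^2$. If $\|y_m\|_1\le1/(2M)$, then $z_{m+1}\le1/2$, and so

$$\|y_{m+1}\|_1\le2\|f\|_1+\|z_{m+1}\|_2^2\le1/(2M).$$

Since $y_0=f$, this bound holds for all $m$. The ancestors are Poisson and $\Lambda_j=\sum_i(\boldsymbol\Omega^i\boldsymbol\mu)_j$, so monotone convergence yields

$$\mathbb E\prod_{x\in N}\{1+f(x)\}=\lim_m\exp\Big\{\sum_j\mu_j\int G_m(j,t)\,\mathrm dt\Big\}\le e^{\Lambda_{\max}/(2M)}.$$

Take $f=(8Md)^{-1}\sum_{i=1}^d\mathbb 1_{B_i}/|B_i|$, for sets $B_i\subset\mathbb X$ of finite positive measure, and keep only the terms of degree $d$ in the product. It follows that the $d$th factorial moment measure of $B_1\times\dots\times B_d$ is at most $d!\,(8Md)^de^{\Lambda_{\max}/(2M)}\prod_i|B_i|$. Thus, for $d\le8$, the factorial moment measures of $N$ are dominated by those of a Poisson process on $\mathbb X$ of constant intensity $c$.

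*Step 2: variances.* Lemma 1(b) gives $\mathrm{Var}(N_j(I_i))\le c\ell$. For $C_i[g]$, we may split $g$ into its positive and negative parts, and so assume that $g\ge0$. By stationarity, $\ell C_i[g]$ has the law of $\sum_{m=1}^\ell F_m$, where

$$F_m\equiv\int_{(m-1,m]}\int g(t-t')\,\mathrm dN_j(t)\,\mathrm dN_k(t').$$

The variable $F_m$ depends only on the events of types $j$ and $k$ in the window $(m-1,m+2]$.

For the dominating Poisson process, $\mathbb EF_m^2\le c(\|g\|_2^2+\|g\|_1^2)\le c\|g\|_2^2$, and $F_m$ and $F_{m'}$ are independent when $|m-m'|\ge3$. Both $F_m^2$ and $F_m^2F_{m'}^2$ are sums of non-negative terms over tuples of at most eight distinct events. By Step 1, the Hawkes process therefore satisfies

$$\mathbb EF_m^2\le c\|g\|_2^2,\qquad\mathbb E[F_m^2F_{m'}^2]\le c\|g\|_2^4\quad\text{for }|m-m'|\ge3 .$$

For such $m$ and $m'$, let $B$ be the event that some cluster has events of types in $\{j,k\}$ in both windows. By (6), $\mathbb P(B)\le c\gamma^{|m-m'|}$. Deleting all such clusters makes $F_m$ and $F_{m'}$ independent, does not increase them, and leaves them unchanged outside $B$. Hence

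$$\mathrm{Cov}(F_m,F_{m'})\le\mathbb E[F_mF_{m'}\mathbb 1_B]\le c\|g\|_2^2\,\gamma^{|m-m'|/2}.$$

For $|m-m'|\le2$, the covariance is at most $c\|g\|_2^2$ by the Cauchy–Schwarz inequality. Summing gives $\mathrm{Var}(C_i[g])\le c\|g\|_2^2/\ell$. We take $\sigma^2=c/\ell$, and note that $\ell\ge T/(12n)$.

*Step 3: the lower tail.* We follow the method of Janson (1990); see Bachmann and Peccati (2016) for related bounds for Poisson functionals. For $g\ge0$, write $F\equiv C_i[g]=\sum_{d=1}^2\sum_{\boldsymbol x}f_d(\boldsymbol x)$, where $\boldsymbol x$ ranges over ordered $d$-tuples of distinct clusters of $\eta$ and $f_d\ge0$. Let $H_{\boldsymbol x}$ be the increase in $F$ when the clusters $\boldsymbol x$ are added to $\eta$. It is a non-negative increasing function of $\eta$. The multivariate Mecke equation (Last and Penrose, 2017, Theorem 4.4) gives, for $\phi\ge0$,

$$\mathbb E[F\phi(F)]=\sum_{d=1}^2\int f_d(\boldsymbol x)\,\mathbb E\phi(F+H_{\boldsymbol x})\,\nu^d(\mathrm d\boldsymbol x). \tag{11}$$

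Taking $\phi=1$ and $\phi(y)=y$ shows that $\sum_d\int f_d\,\mathrm d\nu^d=\mathbb EF$ and $\sum_d\int f_d\,\mathbb EH_{\boldsymbol x}\,\mathrm d\nu^d=\mathrm{Var}(F)$.

By the Harris–FKG inequality (Last and Penrose, 2017, Theorem 20.4), two bounded decreasing functions of a Poisson process are non-negatively correlated. Thus $\mathbb Ee^{-\lambda(F+H_{\boldsymbol x})}\ge(1-\lambda\,\mathbb EH_{\boldsymbol x})\,\mathbb Ee^{-\lambda F}$. Taking $\phi(y)=e^{-\lambda y}$ in (11), we obtain

$$-\frac{\mathrm d}{\mathrm d\lambda}\log\mathbb Ee^{-\lambda F}\ge\mathbb EF-\lambda\,\mathrm{Var}(F).$$

Integrating from zero completes the proof. □

### A.3. Proof of Lemma 3

**Proof.** Say that a cluster *visits* $W_i$ if it has an event of type $j$ or $k$ there. Let $\eta_i$ consist of the clusters that visit $W_i$ and no other window, and let $\eta_0$ consist of those that visit at least two windows. These are restrictions of $\eta$ to disjoint sets, and so are independent. Let $X_i^\circ$ be the contribution of $\eta_i$ to $X_i$, and let $Z$ index the windows visited by $\eta_0$. Part (a) is immediate.

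The windows $W_i$ and $W_{i+d}$ are at distance at least $d(\ell-2)$. By (6), the clusters that visit both have $\nu$-measure at most $\pi_d\equiv c(\ell+2)\gamma^{d(\ell-2)}$. For large $\ell$, $\sum_{d\ge1}e^{d+1}\pi_d\le1/32$. A cluster whose first and last visits are to $W_i$ and $W_{i+d}$ visits at most $d+1$ windows. The exponential formula for $\eta_0$ thus gives

$$\mathbb Ee^{\mathrm{card}(Z)}\le\exp\Big(n\sum_{d\ge1}e^{d+1}\pi_d\Big)\le e^{n/32}.$$

Markov's inequality yields the first claim in (b). Moreover, $\mathbb P(i\in Z)\le2\sum_d\pi_d\le1/2$. Since $Z$ is independent of $\eta_i$,

$$\mathbb E\phi(X_i)\ge\mathbb E[\phi(X_i^\circ)\mathbb 1_{\{i\notin Z\}}]\ge\tfrac12\,\mathbb E\phi(X_i^\circ),$$

which is the second claim.

Next, suppose that $n$ events are adapted to a filtration, and that each has conditional probability at most $1/256$ given the past. Chernoff's bound gives

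$$\mathbb P(\text{more than }n/16\text{ of them occur})\le\exp\{n(e-1)/256-n/16\}\le e^{-n/32}. \tag{12}$$

For (c), the events that $\phi_i(X_i^\circ)$ is farther than $32y$ from the common mean are independent. By (b) and Chebyshev's inequality, each has probability at most $2/32^2$. By (b) and (12), with probability at least $1-2e^{-n/32}$, at least $7n/8$ of the values $\phi_i(X_i)$ lie within $32y$ of the mean. □

### A.4. Proof of Lemma 4

**Proof.** Let $\rho\equiv\|v\|_2$, $R\equiv\zeta\sqrt D$ and $\bar v\equiv v/\rho$, with $\bar v\equiv0$ if $\rho=0$. Write $y_-\equiv\max(-y,0)$. Let $\xi_i\equiv C_{i,D}-\mathbb EC_{i,D}$, and let $\xi_i^\circ$ be the same function, with the same centering, evaluated at $X_i^\circ$ in place of $X_i$. Then $\xi_i^\circ\le\xi_i$ pointwise.

The direction $u_{i-1}$ is a function of $\eta_0,\dots,\eta_{i-1}$, and so is independent of $\xi_i^\circ$. Applying Lemma 2 to an orthonormal basis of $\mathcal S_D$ gives $\mathbb E\|\xi_i\|_2^2\le D\sigma^2$. By Lemmas 2 and 3(b) and Markov's inequality, the event

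$$|\langle u_{i-1},\xi_i^\circ\rangle|>32\sigma\|u_{i-1}\|_2\quad\text{or}\quad\|\xi_i^\circ\|_2>32\sigma\sqrt D$$

has conditional probability at most $4/32^2=1/256$. Hence (12) applies to these events.

Since $\bar v\ge0$, the same two lemmas give $\mathbb E\exp(\langle\bar v,\xi_i^\circ\rangle_-/\sigma)\le2(1+e^{1/2})\le e^2$. By independence, with probability at least $1-e^{-n}$,

$$\sum_i\langle\bar v,\xi_i\rangle_-\le\sum_i\langle\bar v,\xi_i^\circ\rangle_-\le3n\sigma .$$

Now write $Y_i=v+z_i$. By (7), $\|z_i-\xi_i\|_2\le\zeta/32$. Call step $i$ *good* if $|\langle u_{i-1},z_i\rangle|\le\zeta\|u_{i-1}\|_2/2$ and $\|z_i\|_2\le R$. Combine the preceding bounds with the bound on $\mathrm{card}(Z)$ and with $\sigma\le\zeta/96$. With probability at least $1-3e^{-n/32}$,

$$\text{at least }7n/8\text{ steps are good},\qquad\sum_i\langle\bar v,z_i\rangle_-\le n\zeta/16. \tag{13}$$

The rest of the proof is deterministic. If $\rho\le\zeta/2$, no good step records a vote, and the pair fails.

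Suppose instead that $\rho^2\ge3600\zeta^2(1+\sqrt{D/n})$, but that there are at most $n/2$ votes. Every update satisfies $\|u_i\|_2^2\le\|u_{i-1}\|_2^2+2\zeta\|u_{i-1}\|_2+R^2$. Hence $U\equiv\max_i\|u_i\|_2$ satisfies $U^2\le2n\zeta U+nR^2$, and so

$$U\le2n\zeta+R\sqrt n. \tag{14}$$

There are at least $3n/8$ good updates. Let $u$ be the direction just before the last of them. This last update is preceded by at least $3n/8-1\ge n/4$ good updates. At a good update, $w_i\rho\ge R\rho/(\rho+R)\ge\min(\rho,R)/2$. Using (13), $0<w_i\le1$ and $\min(\rho,R)\ge\zeta$, we obtain

$$\langle u,\bar v\rangle\ge\frac n8\min(\rho,R)-\frac{n\zeta}{16}\ge\frac n{16}\min(\rho,R). \tag{15}$$

The last good update is not a vote, so $\langle u,v\rangle\le\frac32\zeta\|u\|_2$. Together with (14) and (15), this gives

$$\rho\min(\rho,R)\le48\zeta^2+24\zeta R/\sqrt n .$$

If $\rho\le R$, then $\rho^2\le48\zeta^2(1+\sqrt{D/n})$. If $\rho>R$, then $\rho\le48\zeta+24\zeta/\sqrt8<60\zeta$. Both contradict the hypothesis on $\rho$, so the pair passes. □

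### A.5. Proof of Lemma 5

**Proof.** On a bin $B$ of length $1/D$, the function $f$ is within $\theta D^{-\alpha}$ of a Taylor polynomial $\pi$ of degree $\lceil\alpha\rceil-1$. Equivalence of norms on such polynomials, followed by rescaling, gives $\sup_B|\pi|\le cD\int_B|\pi|$. Since $f\ge0$, we have $D\int_B|\pi|\le D\int_Bf+\theta D^{-\alpha}$. Therefore $f\le c(P_Df+D^{-\alpha})$ pointwise. Multiply by $f$ and integrate, noting that $\int fP_Df=\|P_Df\|_2^2$ and $\int f=\|P_1f\|_2$. □

### A.6. Proof of Lemma 6

**Proof.** Call a function $F$ supported in $[-2,2]$ *small* if $\|F\|_2\le c$ and $|\int_Je^{\mathrm ift}F(t)\,\mathrm dt|\le c\epsilon$ for every interval $J$ and every $|f|\le T^3$. A matrix of functions is small if its entries are small with a common constant. We use two facts.

(i) If $F$ is supported in $(0,2]$, $\|F\|_2\le c$ and $\max_{g\in\mathcal G}|\int gF|\le c\epsilon$, then $F$ is small. Indeed, rounding $J$ and $f$ to the grid changes the integral by at most $cq^{-1/2}\le c\epsilon$.

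(ii) Let $F_1,\dots,F_p$ be small, let $h_1,\dots,h_p$ be supported in $[-1,1]$ with $\sum_l\|h_l\|_2\le c$, and let $H\equiv\sum_lh_l*F_l$. Then the restriction of $H$ to any subinterval of $[-2,2]$ is small, and $\|P_DH\|_2\le c\epsilon$ for all $D\le T$.

The first claim in (ii) follows from Young's inequality and Fubini's theorem, since a translate of an interval is an interval. For the second, let $g\in\mathcal S_D$ have unit norm. Its total variation on $\mathbb R$ is at most $2D$, so its Fourier transform $\mathcal Fg$ satisfies $\int_{|f|>T^3}|\mathcal Fg|^2\le8D^2/T^3\le8/T$. Splitting Plancherel's formula at $|f|=T^3$ gives

$$|\langle g,h_l*F_l\rangle|\le c\epsilon\|h_l\|_2+cT^{-1/2}\|h_l\|_1\|F_l\|_2\le c\epsilon\|h_l\|_2 .$$

Summing over $l$ proves (ii).

We have $\mathrm{card}(\mathcal G)\le cT^{15}$. By Lemmas 2 and 3(c), with the stated probability, (8) holds and $|\operatorname{median}_iC_i'[g]-\mathbb EC_1'[g]|\le c\epsilon$ for all pairs and all $g\in\mathcal G$. We work on this event.

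Consider Step 1 of the construction. Each $g\in\mathcal G$ is $T^3$-Lipschitz on every grid cell. Replacing $V_{j,k}$ by its cell averages therefore changes $\int gV_{j,k}$ by at most $cT^3/q\le c\epsilon$. The averaged function is feasible, so the minimum in Step 1 is at most $c\epsilon$. By the triangle inequality, (i), and the identity $V_{j,k}(-t)=V_{k,j}(t)$, the restriction of $\widetilde{\boldsymbol V}-\boldsymbol V$ to $[-2,2]$ is small.

Consider Step 2. By (5), on $(0,2]$,

$$\widetilde{\boldsymbol V}-\boldsymbol\omega\widehat{\boldsymbol\Lambda}-\boldsymbol\omega*\widetilde{\boldsymbol V}=(\widetilde{\boldsymbol V}-\boldsymbol V)-\boldsymbol\omega(\widehat{\boldsymbol\Lambda}-\boldsymbol\Lambda)-\boldsymbol\omega*(\widetilde{\boldsymbol V}-\boldsymbol V).$$

This is small by (8) and (ii), so the objective at $\boldsymbol\omega$ is at most $c\epsilon$. The map $x\mapsto\int g(t)\widetilde V_{l,k}(t-x)\,\mathrm dt$ is $cT^3$-Lipschitz, because $g$ has total variation at most $cT^3$ and $\widetilde V_{l,k}$ is bounded. Replacing $\boldsymbol\omega$ by its cell averages thus changes the objective by at most $cT^3/q$. The averaged functions are feasible, so the minimum in Step 2 is at most $c\epsilon$. Using (i), (ii) and (8) once more, we find that

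$$\boldsymbol E\equiv(\boldsymbol V-\widetilde{\boldsymbol\omega}\boldsymbol\Lambda-\widetilde{\boldsymbol\omega}*\boldsymbol V)\,\mathbb 1_{(0,2]}$$

is small.

Let $\boldsymbol d\equiv\boldsymbol\omega-\widetilde{\boldsymbol\omega}$. By (5) and (4), on $(0,2]$,

$$\boldsymbol E=\boldsymbol d\boldsymbol\Lambda+\boldsymbol d*\boldsymbol V=\boldsymbol d*\boldsymbol\Psi\boldsymbol\Lambda*\boldsymbol\Psi^\star .$$

Convolution on the right with $(\delta\boldsymbol I-\boldsymbol\omega)^\star$ cancels $\boldsymbol\Psi^\star$. At a lag in $(0,1]$, this operation uses only lags in $(0,2]$. Hence

$$\boldsymbol\Xi\equiv(\boldsymbol E-\boldsymbol E*\boldsymbol\omega^\star)\boldsymbol\Lambda^{-1}\mathbb 1_{(0,1]}$$

coincides with $\boldsymbol d*\boldsymbol\Psi$ on $(-\infty,1]$. It is small by (ii) and the row bound in Assumption 4. Convolving on the right with $\delta\boldsymbol I-\boldsymbol\omega$ gives $\boldsymbol d=\boldsymbol\Xi-\boldsymbol\Xi*\boldsymbol\omega$ on $(0,1]$. Substituting this into $\boldsymbol d*\boldsymbol V=\boldsymbol E-\boldsymbol d\boldsymbol\Lambda$, we obtain, on $(0,1]$,

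$$\widetilde{\boldsymbol\omega}*\widetilde{\boldsymbol V}-\boldsymbol\omega*\boldsymbol V=\widetilde{\boldsymbol\omega}*(\widetilde{\boldsymbol V}-\boldsymbol V)-\boldsymbol E*\boldsymbol\omega^\star-(\boldsymbol\Xi*\boldsymbol\omega)\boldsymbol\Lambda .$$

Fact (ii) applies to every entry of the three terms on the right. This uses, in turn, the constraint in Step 2, the row bound in Assumption 4, and the column bound in Assumption 4. □
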